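# Exact Online Nonnegative Matrix Factorization with Outliers: Subexponentially Many Parts Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many parts the outlier model $v=Wh+r$ of nonnegative matrix factorization needs in order to fit low-dimensional data exactly. Without outliers, data spanning $d$ dimensions can require $e^{\Omega(d)}$ parts, even if all entries lie in $[1/2,1]$. We prove that a vanishing fraction of outliers removes this barrier. Every $d$-dimensional subspace has one dictionary of $\exp(O(d^{2/3}\log^2(d/\epsilon\theta)))$ parts that reproduces each of its vectors with entries in $\{0\}\cup[\theta,1]$ exactly, outside an $\epsilon$ fraction of the coordinates. No separability, incoherence or randomness is assumed. This yields an exact online factorization of any such stream with at most $d$ dictionary updates. For a finite matrix, we compute a factorization in time subexponential in the rank and polynomial in the size. With bounded outliers and polynomially small $\epsilon$ and $\theta$, we show that $e^{\Omega(\sqrt d)}$ parts can be necessary.

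## I. Introduction

Nonnegative matrix factorization (NMF) describes each data sample as an additive combination of nonnegative parts [1]. Zhao and Tan [2] gave an online algorithm for the robust model
$$v_t\approx Wh_t+r_t,$$
where the dictionary $W\ge0$ has $K$ columns, $h_t\ge0$, and the outlier vector $r_t$ is sparse and bounded. They proved that the dictionaries approach the stationary points of the expected loss. Stationarity does not say how well the model can fit. In [2, Sec. V-B] they raise the problem of *exact* NMF in the online setting, and point to batch methods that use assumptions such as separability.

An exact online method needs a dictionary that stays small as the stream grows. We ask how small it can be if we know only that the samples are nonnegative and span $d$ dimensions. The outlier term changes the answer from exponential to subexponential in $d$.

### A. Previous Works

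Without outliers, the least possible $K$ is the nonnegative rank [3], and there are two obstacles. First, it is unbounded already for $d=3$ [4]. Second, bounding the dynamic range still leaves it exponential. For entries in $[\theta,1]$, a grid in the column space gives $K\le(Cd/\theta)^d$. A theorem of Litvak, Rudelson and Tomczak-Jaegermann [5] implies that $e^{\Omega(d)}$ parts can be needed even for $\theta=1/2$.

Both obstacles concern factorizations that are correct on every entry. We know of no earlier subexponential bound for general real data when a few entries may be wrong and the rest must be exact.

### B. Main Contributions

1. We construct one dictionary of $\exp(\tilde O(d^{2/3}))$ parts that serves a whole subspace (Theorem 1). The outlier fraction and the dynamic range enter the exponent only through logarithms. This gives exact online NMF with outliers for streams in arbitrary order (Corollary 1).
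2. For a finite matrix, we compute such a factorization in subexponential time, with few outliers in every row and every column (Theorem 2).
3. We show that the outliers cannot be dispensed with, and that for bounded outliers the exponent $2/3$ cannot be lowered below $1/2$ (Theorem 3).

### C. Paper Organization

Section II reviews related results and credits the tools we use. Section III states the problem, Section IV gives the algorithms, and Section V analyzes them. Section VI treats two other data models, and Section VII lists what remains open. Complete proofs are in Sections S-1 to S-7.

### D. Notations

The numbers of features, samples and parts are $F$, $N$ and $K$. We write $|x|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $x_+$ for the entrywise positive part. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $D(\cdot\|\cdot)$ is relative entropy in nats. For a set, $|\cdot|$ denotes length, area or cardinality. The letters $c,C$ are positive absolute constants that may change between lines.

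## II. Related Works

### A. Exact and Robust NMF

Exact NMF is NP-hard [6]. It can be solved in time $(FN)^{O(K^2)}$ [7], and in polynomial time under separability [8]. Robust NMF methods such as [2], [9], [10] optimize a robust loss for a prescribed $K$.

Our question is the nonnegative analogue of matrix rigidity [11], which asks how far the rank can fall when a few entries are changed. In that language, Theorem 2 is a non-rigidity theorem for all nonnegative low-rank matrices of polynomial dynamic range.

### B. Structure of Low-rank Matrices

For 0/1 matrices, the bounds of Lovett [12] and of Sudakov and Tomon [13] toward the log-rank conjecture give exact factorizations with $\exp(\tilde O(\sqrt d))$ parts. Hunter, Milojević, Sudakov and Tomon [14] find constant submatrices of relative size $2^{-O(t\sqrt d)}$ in nonnegative integer matrices with mean at most $t\ge1$. These results rely on gaps between the possible entries. By [5], no subexponential bound for outlier-free factorizations holds for real entries.

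### C. Sources of the Techniques

Lemma 1 is an entropic version of the density decrement in [13], [14]. Lemma 2 follows the plan of Nisan and Wigderson [15], who turn one structured submatrix into a partition by reducing the rank. We reduce a nuclear norm instead, using a variant of a fidelity inequality from quantum cryptography [16].

Lemma 3 combines Gaussian codebooks [17], rejection sampling [18] and quantization by convex hulls [19]. Lemma S-2 adapts the Gram–Schmidt and entropy argument of Chakrabarti and Regev [20].

## III. Problem Formulation

**Definition 1.** A dictionary $W\in\mathbb R_+^{F\times K}$ *$(\epsilon,\theta,M)$-represents* $v\in\mathbb R_+^F$ if
$$v=Wh+r+e,\qquad h\ge0,\quad \|r\|_0\le\epsilon F,\quad \|r\|_\infty\le M,$$
where $\|e\|_\infty\le\theta$, and $e_i=0$ unless $0<v_i<\theta$.

If the nonzero entries of $v$ are at least $\theta$, then $e=0$. In that case $v=Wh+r$ holds exactly, including at the zeros of $v$. For $m$-bit data scaled to $[0,1]$, one may take $\theta=2^{-m}$.

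In Sections IV–VI, unless stated otherwise, $\epsilon,\theta\in(0,1/2]$ and
$$\Lambda=\ln\frac{d}{\epsilon\theta}.$$

**Remark 1.** The bound $M$ is the box constraint of [2]. Their constraint on the column norms of $W$ can be met by rescaling $h$. Their loss $\frac12|v-Wh-r|^2+\lambda\|r\|_1$ is at most $F(\theta^2/2+\lambda M\epsilon)$ at any such representation.

## IV. Algorithms

### A. Blocks

Let $L\in\mathbb R^{F\times N}$ have rank at most $d$. Let $X$ be $L$ plus a constant, with
$$\theta/2\le X\le3. \tag{1}$$
To allow fractions of rows and columns, we view $L$ and $X$ as step functions on $(0,1]^2$. Row $i$ occupies $((i-1)/F,i/F]$, and columns are treated likewise.

A *block* is a set $A\times B$ of positive area, where $A$ meets each row interval, and $B$ each column interval, in a possibly empty interval. Normalized length on $A$ and $B$ induces probability vectors $\mu$ on the rows and $\nu$ on the columns. If $\mu'$ is a probability vector with $q\mu'\le\mu$, then some $A'\subseteq A$ with $|A'|=q|A|$ induces $\mu'$: take initial subintervals.

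On a block, let $m$ be the mean of $X$, and put
$$X^\circ=X-\mathbb E_aX-\mathbb E_bX+m.$$
This kernel defines an operator $L^2(\nu)\to L^2(\mu)$ of rank at most $d$. Let $\sigma_1$ be its largest singular value and $\gamma$ the sum of its singular values. Centering does not increase the $L^2$ norm, so $\gamma\le3\sqrt d$.

### B. Batch Algorithm

The input is $L\in[-\theta/8,9/8]^{F\times N}$, and $X=L+\theta$. The slightly negative entries are needed for the online algorithm. We seek a sum $\hat L$ of nonnegative products $w(a)h(b)$ that satisfies, at most points,
$$\hat L=L\ \text{ if }L\ge\tfrac78\theta,\qquad \hat L=0\ \text{ if }L\le\tfrac18\theta,\qquad |\hat L-L|\le\tfrac12\theta. \tag{2}$$
Set
$$T=\Big\lceil\log_2\frac8{\epsilon\theta}\Big\rceil,\qquad \eta=\frac{\epsilon\theta}{128T}. \tag{3}$$

**Algorithm 1.** Start with the whole square as the only *pending* block. In each of $T$ rounds, do the following on every pending block.

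1. Split it repeatedly (Lemma 2), until the average of $\gamma$ over the resulting cells is $O(d^{1/3}m)$.
2. On each cell, write the columns exactly as convex combinations of random codewords (Lemma 3). The codewords may have negative entries.
3. Declare *finished* the points at which a test on one codeword indicates that $X$ is large compared with the coding error. Restrict the codewords to these points and threshold them to obtain parts. The remaining blocks stay pending.

Finally, evaluate the factors at one random point of each row interval and each column interval.

### C. Online Algorithm

**Algorithm 2.** Start with $U=\{0\}$ and an empty dictionary. When $v_t$ arrives:

1. If $v_t\notin U$, enlarge $U$ by $v_t$. Factor a fine grid of $U$ by repeated use of Algorithm 1, and append the resulting parts to the dictionary.
2. Write $v_t$ as a convex combination of at most $\dim U+1$ neighboring grid points. Output the same combination of their codes as $h_t$.

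Sections S-4 and S-5 specify each step.

## V. Analyses

### A. Main Results and Key Lemmas

**Theorem 1 (One dictionary for a subspace).** For every $F$ and every subspace $U\subseteq\mathbb R^F$ of dimension at most $d$, there is $W\in\mathbb R_+^{F\times K}$ with
$$K\le\exp\big(Cd^{2/3}\Lambda^2\big)$$
that $(\epsilon,\theta,2)$-represents every $v\in U\cap[0,1]^F$.

*Proof Sketch.* Splitting into $e^{\tilde O(k)}$ cells reduces $\gamma$ to about $dm/k$. Coding then costs a factor $e^{\tilde O((d/k)^2)}$. The two costs balance at $k=d^{2/3}$. Each round finishes half of the remaining mass of $X$, so small entries cost only logarithmically many rounds. A grid extends the result to all of $U$. ∎

**Corollary 1 (Exact online NMF).** Let $v_1,v_2,\ldots\in(\{0\}\cup[\theta,1])^F$ be any stream spanning at most $d$ dimensions. Algorithm 2 maintains dictionaries $W_t\ge0$ with at most $\exp(Cd^{2/3}\Lambda^2)$ columns, and outputs $h_t\ge0$ with
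$$v_t=W_th_t+r_t,\qquad \|r_t\|_0\le\epsilon F,\qquad\|r_t\|_\infty\le2.$$
The dictionary changes at most $d$ times, and only by appending columns, so earlier codes remain valid. The storage does not depend on $t$.

**Theorem 2 (Finite matrices).** Let $V\in(\{0\}\cup[\theta,1])^{F\times N}$ have rank at most $d$. Then $V=WH+R$ with $W,H\ge0$ and
$$K\le\log_2(2F)\,\log_2(2N)\,\exp\big(Cd^{2/3}\Lambda^2\big).$$
The entries of $R$ lie in $[-2,2]$, and at most an $\epsilon$ fraction of each row and of each column of $R$ is nonzero. A randomized algorithm finds $W$ and $H$ in expected time polynomial in $F$, $N$ and $\exp(d^{2/3}\Lambda^2)$.

Time is measured in real arithmetic. Elementary functions and uniform or Gaussian samples have unit cost, and singular value decompositions have polynomial cost.

**Theorem 3 (Lower bounds).** For all large $d$, and in each case below, there is a subspace $U$ of dimension at most $d$ such that every dictionary that $(\epsilon,\theta,M)$-represents all of $U\cap[0,1]^F$ satisfies the stated bound.

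- (a) If $\epsilon=0$ and $\theta\le1/2$, then $K\ge e^{cd}$.
- (b) If $\epsilon M+\theta\le c/\sqrt d$, then $K\ge e^{c\sqrt d}$.

*Proof Sketch.* Part (a) is a translation of [5]. For (b), take the kernel $(1+u)^2$ with $u=\langle x,y\rangle/\sqrt n$, which has rank $O(n^2)$. Weighting by this kernel concentrates $u$ more than any product of well-spread densities can. ∎

The upper bounds rest on four lemmas. The first two assume only (1).

**Lemma 1 (A flat sub-block).** Let a block have mean $m$ and induce $\mu,\nu$. For every $k\ge1$ there are probability vectors $\mu'\le e^k\mu$ and $\nu'\le e^k\nu$ under which $\sigma_1\le2m/k$.

**Lemma 2 (Splitting).** For every $k\ge1$, a block with parameters $m,\gamma$ can be partitioned into at most $e^k+2$ blocks over which the area-weighted average of $\gamma$ is at most
$$\tfrac78\gamma+2dm/k.$$

**Lemma 3 (Exact coding).** Let $D\ge2$, $\kappa\in(0,1]$ and $\eta\in(0,1/2]$. There are a random set $\mathcal G\subset\mathbb R^D$ with $\ln|\mathcal G|\le C\kappa^{-2}\ln(D/\eta)$ and a randomized encoder with the following properties, for all fixed $x,y\in\mathbb R^D$ with $|y|\le1$.

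1. On input $y$, the encoder fails with probability at most $2\eta$. Otherwise it returns a probability vector $p$ on $\mathcal G$ with $\sum_\xi p(\xi)\xi=y$.
2. With probability at most $\eta$, it succeeds and some $\xi$ in the support of $p$ has $|\langle x,\xi-y\rangle|>\kappa|x|$.

**Lemma 4 (One round).** In the setting of Section IV-B, every block $\mathcal B$ can be partitioned into a finished set and at most $\exp(Cd^{2/3}\Lambda)$ pending blocks. There is also a function $\hat L$ with values in $[0,2]$, which vanishes off the finished set and is a sum of at most $\exp(Cd^{2/3}\Lambda)$ nonnegative products. They satisfy:

1. The pending blocks carry at most half of $\int_{\mathcal B}X$.
2. Property (2) holds on the finished set, except on an area of at most $8\eta|\mathcal B|$.

### B. Discussions

For $\epsilon=\theta=1/d$ and $M=2$, the worst-case value of $\ln K$ lies between $c\sqrt d$ and $Cd^{2/3}\ln^2d$. Without outliers it is at least $cd$. Thus the exponential nonnegative ranks obtained from [5] depend on a vanishing fraction of the entries.

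Since $W=I$ always works, the bounds are informative only when $F$ is large compared with them. They describe what the model can express and are not proposed as practical dictionary sizes. Also, the grid in Algorithm 2 has size exponential in $d$, so the subexponential running time is claimed only for Theorem 2.

If the samples carry their own outliers, say $v=v^o+s$ with $v^o\in U\cap[0,1]^F$, the dictionary of Theorem 1 still applies, with outlier vector $r+s$. Learning $U$ from such samples is the robust PCA problem [21], which we do not address.

## VI. Extensions

### A. Signed Low-rank Components

A robust PCA decomposition $v=u+s$ of nonnegative data need not have $u\ge0$. It does give $v=u_+$ off the support of $s$, so it suffices to represent $u_+$.

**Theorem 4.** For every subspace $U\subseteq\mathbb R^F$ of dimension at most $d$, a dictionary with
$$K\le\exp\big(C(d/\theta)^{2/3}\Lambda^2\big)$$
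$(\epsilon,\theta,2)$-represents $u_+$ for all $u\in U\cap[-1,1]^F$. If $d$ is large and $2\epsilon+\theta\le c/\sqrt d$, then some $U$ requires $K\ge e^{cd}$.

When $\epsilon=\theta$ is a small multiple of $d^{-1/2}$, the two bounds on $\ln K$ agree up to logarithmic factors. Hence the logarithmic dependence on $\theta$ in Theorem 1 is due to nonnegativity.

### B. Unbounded Dynamic Range

With no threshold at all, a standard net argument gives a bound that is independent of $F$ but exponential in $d$.

**Proposition 1.** For every subspace $U\subseteq\mathbb R^F$ of dimension at most $d$, a dictionary with $K\le(Cd/\epsilon)^{3d}$ $(\epsilon,0,\infty)$-represents all of $U\cap\mathbb R_+^F$.

## VII. Conclusion and Future Work

We have shown that, once a few outliers are allowed, all nonnegative low-dimensional data of moderate dynamic range admit an exact NMF of subexponential size.

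Three questions remain open. The first is the true exponent between $1/2$ and $2/3$. The second is whether a subexponential bound holds with no dependence on $\theta$. The third is whether unbounded outliers permit much smaller dictionaries, since Theorem 3(b) uses the box constraint.

## References

[1] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, 1999.

[2] R. Zhao and V. Y. F. Tan, "Online nonnegative matrix factorization with outliers," arXiv:1604.02634.

[3] J. E. Cohen and U. G. Rothblum, "Nonnegative ranks, decompositions, and factorizations of nonnegative matrices," *Linear Algebra Appl.*, 1993.

[4] S. Fiorini, T. Rothvoß and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.*, 2012.

[5] A. E. Litvak, M. Rudelson and N. Tomczak-Jaegermann, "On approximation by projections of polytopes with few facets," arXiv:1209.6281.

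[6] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, 2009.

[7] A. Moitra, "An almost optimal algorithm for computing nonnegative rank," *SIAM J. Comput.*, 2016.

[8] S. Arora, R. Ge, R. Kannan and A. Moitra, "Computing a nonnegative matrix factorization – provably," *Proc. STOC*, 2012.

[9] L. Zhang, Z. Chen, M. Zheng and X. He, "Robust non-negative matrix factorization," *Front. Electr. Electron. Eng. China*, 2011.

[10] G. Seraghiti, K. Dubrulle, A. Vandaele and N. Gillis, "Nonnegative matrix factorization in the component-wise L1 norm for sparse data," arXiv:2603.29715.

[11] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," *Proc. MFCS*, 1977.

[12] S. Lovett, "Communication is bounded by root of rank," *J. ACM*, 2016.

[13] B. Sudakov and I. Tomon, "Matrix discrepancy and the log-rank conjecture," arXiv:2311.18524.

[14] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510.

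[15] N. Nisan and A. Wigderson, "On rank vs. communication complexity," *Combinatorica*, 1995.

[16] A. Nayak and P. Shor, "Bit-commitment-based quantum coin flipping," *Phys. Rev. A*, 2003.

[17] R. Raz, "Exponential separation of quantum and classical communication complexity," *Proc. STOC*, 1999.

[18] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[19] V. Gandikota, D. Kane, R. K. Maity and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," *Proc. AISTATS*, 2021.

[20] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[21] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[22] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

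# Supplemental Material

## S-1. Proof of Lemma 1

For probability vectors $\mu'\ll\mu$ and $\nu'\ll\nu$, define
$$\Phi(\mu',\nu')=D(\mu'\|\mu)+D(\nu'\|\nu)+\frac km\,\mu'^{\top}X\nu'.$$
Then $\Phi\ge0$ and $\Phi(\mu,\nu)=k$. Starting at $(\mu,\nu)$, we alternate two steps, neither of which increases $\Phi$.

*Step 1.* Minimize $\Phi$ over $\mu'$. The minimizer is
$$\mu'_i=Z^{-1}\mu_i\exp\big(-\tfrac km(X\nu')_i\big),$$
where $Z$ is the normalizer. At this point $\Phi=-\ln Z+D(\nu'\|\nu)\le k$, so $Z^{-1}\le e^k$. Since $X\ge0$, it follows that $\mu'\le e^k\mu$.

Next minimize over $\nu'$, which gives $\nu'\le e^k\nu$ in the same way. Stop if now $\sigma_1\le2m/k$.

*Step 2.* Otherwise, let $f,g$ be top singular functions of $X^\circ$ under $(\mu',\nu')$. They have mean zero and variance one, and $\mathbb E[f(a)X(a,b)g(b)]=\sigma_1$. From $\sigma_1f=\mathbb E_b[X^\circ g]$ and $|X^\circ|\le6$ we get $|f|<3k/m$. The same bound holds for $g$.

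Put $s=m/(3k)$. Consider the two pairs of probability vectors
$$\big(\mu'(1+sf),\,\nu'(1-sg)\big),\qquad\big(\mu'(1-sf),\,\nu'(1+sg)\big).$$
For $|t|\le1$ we have
$$\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le t^2\ln2.$$
On averaging over the two pairs, the terms linear in $s$ cancel. The average change of $\Phi$ is therefore at most
$$2s^2\ln2-\frac kms^2\sigma_1\le-\frac{s^2}2.$$
Move to the better pair and return to Step 1.

Since $m\ge\theta/2$, Step 2 occurs at most $72k^3/\theta^2$ times. The pair at which we stop has all the required properties. ∎

## S-2. Proof of Lemma 2

Let the block be $A\times B$, and put $J=\lceil e^k\rceil$. We successively remove sets $A_i\subseteq A$ and $B_i\subseteq B$, for $1\le i\le J$, each of relative length $p_i=1/(2J)$.

Before each removal, more than half of $A$ and of $B$ remains. As $X\ge0$, the mean on the remaining block is at most $4m$. Apply Lemma 1 to that block. The sets to be removed occupy at most a fraction $1/J\le e^{-k}$ of what remains, so they can be chosen to induce $\mu'$ and $\nu'$. Hence
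$$\gamma(A_i\times B_i)\le8dm/k\qquad(1\le i\le J). \tag{S-1}$$
Let $A_0,B_0$ be the final remainders, and let $p_0=1/2$. We show that one of the partitions $\{A_i\times B\}_{i=0}^J$ and $\{A\times B_i\}_{i=0}^J$ works. Denote their averages of $\gamma$ by $\gamma_{\rm row}$ and $\gamma_{\rm col}$.

The singular value decomposition on $A\times B$ gives
$$X^\circ(a,b)=\langle x(a),y(b)\rangle, \tag{S-2}$$
where $x,y\in\mathbb R^d$ have mean zero and the same diagonal covariance $\Sigma$, with $\operatorname{tr}\Sigma=\gamma$. Consider a sub-block on which $x$ and $y$ have covariances $P$ and $Q$. Its centered kernel is $\langle x-\mathbb Ex,\,y-\mathbb Ey\rangle$, so its value of $\gamma$ is $\|P^{1/2}Q^{1/2}\|_*$.

Let $P_i$ be the covariance of $x$ on $A_i$, let $Q_i$ be that of $y$ on $B_i$, and put $S=\Sigma^{1/2}$. By polar decomposition, there are orthogonal $O_i,O_i'$ such that $Y_i=P_i^{1/2}O_i$ and $Z_i=Q_i^{1/2}O_i'$ satisfy
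$$\langle Y_i,S\rangle=\gamma(A_i\times B),\qquad\langle Z_i,S\rangle=\gamma(A\times B_i).$$
Moreover, $\langle Y_i,Z_i\rangle\le\|P_i^{1/2}Q_i^{1/2}\|_*=\gamma(A_i\times B_i)$.

The law of total variance gives $\sum_ip_i\|Y_i\|_F^2\le\gamma$, and likewise for $Z_i$. Therefore
$$\sum_{i=0}^Jp_i\big(\|Y_i-S\|_F^2+\|Z_i-S\|_F^2\big)\le4\gamma-2\gamma_{\rm row}-2\gamma_{\rm col}. \tag{S-3}$$
For $i\ge1$, expanding the squares and using (S-1) gives
$$\|Y_i-S\|_F^2+\|Z_i-S\|_F^2=\|Y_i+Z_i-S\|_F^2+\gamma-2\langle Y_i,Z_i\rangle\ge\gamma-\frac{16dm}k.$$
These indices have total weight $1/2$, and the term $i=0$ is nonnegative. Substituting in (S-3) yields
$$\gamma_{\rm row}+\gamma_{\rm col}\le\tfrac74\gamma+4dm/k.$$
The smaller of the two averages satisfies the claim. ∎

## S-3. Proof of Lemma 3

Let $\varphi$ be the standard normal density, and set
$$n=\lceil D^2/\eta\rceil,\quad\tau=\sqrt{2\ln(2n/\eta)},\quad s=\frac{\tau+1}\kappa,\quad N_0=\Big\lceil\frac n{2\eta\,\varphi(s+1)}\Big\rceil.$$
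Let $g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\mathbb R^D$. Let $\mathcal G$ consist of the points $(g_j+\upsilon)/s$, where $j\le N_0$ and $\upsilon$ ranges over the $2D$ signed coordinate vectors. The bound on $\ln|\mathcal G|$ follows from these choices.

Write $y=|y|\hat y$ with $|\hat y|=1$, and put $t_j=\langle g_j,\hat y\rangle$. The encoder accepts each $g_j$ independently with probability
$$\mathbf 1\big[\,|t_j-s|y||\le1\,\big]\,\frac{\varphi(s+1)}{\varphi(t_j)}\le1.$$
The overall acceptance probability is $2\varphi(s+1)$. By Markov's inequality, the $n$-th acceptance comes after index $N_0$ with probability at most $\eta$. In that case the encoder fails.

Write the first $n$ accepted vectors of the infinite sequence as $sy+\delta_l$. The $\delta_l$ are independent. Each is uniform on $[-1,1]$ along $\hat y$ and, independently, standard Gaussian on $\hat y^\perp$. Hence
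$$\mathbb E\delta_l=0,\qquad\mathbb E|\delta_l|^2\le D,\qquad\mathbb Ee^{\langle x,\delta_l\rangle}\le e^{|x|^2/2}\ \text{ for all }x.$$
Their average $\bar\delta$ satisfies $\mathbb E\|\bar\delta\|_1^2\le D^2/n\le\eta$. The encoder also fails if $\|\bar\delta\|_1>1$, which has probability at most $\eta$.

Otherwise $-\bar\delta=\sum_\upsilon q_\upsilon\upsilon$ for a probability vector $q$. Give weight $q_\upsilon/n$ to the codeword $y+(\delta_l+\upsilon)/s$. The barycenter is exactly $y$.

By the sub-Gaussian bound, all $|\langle x,\delta_l\rangle|$ are at most $\tau|x|$, except with probability $2ne^{-\tau^2/2}=\eta$. When they are, every codeword used has $|\langle x,\xi-y\rangle|\le(\tau+1)|x|/s=\kappa|x|$. ∎

## S-4. Proof of Lemma 4

Here $\theta/2\le X\le2$. Let $m$ be the mean of $X$ on $\mathcal B$, and set
$$k=d^{2/3},\qquad\kappa=\frac{d^{-1/3}}{2000},\qquad\zeta=\frac\theta2.$$
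Note that $\ln(1/\eta)=O(\Lambda)$.

*Step 1: Splitting.* Apply Lemma 2 to all current blocks, $\lceil8\ln(6\sqrt d/\theta)\rceil$ times. This produces $e^{O(k\Lambda)}$ blocks, which we call cells. The block means average to $m$ at every level. Hence the final average $\bar\gamma$ satisfies
$$\bar\gamma\le\theta/2+16dm/k. \tag{S-4}$$

*Step 2: Coding.* Fix a cell. By (S-2), on this cell
$$L(a,b)=\alpha(a)+\beta(b)+\langle x(a),y(b)\rangle,$$
where $\beta(b)$ is the column mean of $L$, and $\mathbb E|x|^2=\mathbb E|y|^2=\gamma$. Write $\beta=\beta_0+\beta_1$ with $\beta_0\in\zeta\mathbb Z$ and $0\le\beta_1<\zeta$. Put
$$\tilde x=(x,\sqrt\zeta),\qquad\tilde y=(y,\beta_1/\sqrt\zeta).$$
Then $L=\alpha+\beta_0+\langle\tilde x,\tilde y\rangle$.

Let $\rho(b)$ be the least number $2^j\sqrt\zeta$, with $j\ge0$ an integer, that is at least $|\tilde y(b)|$. Then $\mathbb E\rho^2\le5(\gamma+\zeta)$. Define the tolerance
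$$\omega(a,b)=\kappa\rho(b)|\tilde x(a)|.$$
Its mean on the cell is at most $\sqrt5\,\kappa(\gamma+\zeta)$. By (S-4), its mean $\bar\omega$ on $\mathcal B$ satisfies
$$\bar\omega\le\sqrt5\,\kappa\,(\theta+16dm/k). \tag{S-5}$$
Since $\theta\le2m$, this gives $\bar\omega\le18\sqrt5\,m/2000\le m/40$.

Draw one codebook from Lemma 3 with $D=d+1$. Encode $\tilde y(b)/\rho(b)$ once for each column of the cell, obtaining weights $p_b$. *Reject* the column if the encoder fails or if $\rho(b)^2>5(\gamma+\zeta)/\eta$. For the other columns, define
$$z_\xi(a,b)=\alpha(a)+\beta_0(b)+\rho(b)\langle\tilde x(a),\xi\rangle.$$
Since the coding is exact,
$$\sum_\xi p_b(\xi)z_\xi(a,b)=L(a,b). \tag{S-6}$$

Call $(a,b)$ *regular* if $b$ is not rejected and $|z_\xi-L|\le\omega$ at $(a,b)$ for every $\xi$ in the support of $p_b$. Markov's inequality and Lemma 3 bound the expected irregular fraction of the cell by $\eta+2\eta+\eta$. With probability at least $1/2$, this fraction is at most $8\eta$. Fix such an outcome in every cell.

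*Step 3: Forming the parts.* For each unrejected column, choose one $\xi^*(b)$ in the support of $p_b$. Its *label* is $(\beta_0(b),\rho(b),\xi^*(b))$. There are $O(1/\theta)$ values of $\beta_0$ and, since $\gamma\le3\sqrt d$, there are $O(\Lambda)$ values of $\rho$. So a cell has $e^{O(\kappa^{-2}\Lambda)}$ labels.

Declare $(a,b)$ finished if $b$ is not rejected and
$$z_{\xi^*(b)}(a,b)+\theta\ge9\,\omega(a,b). \tag{S-7}$$
Let $\psi(z)=z\,\mathbf 1[\theta/2\le z\le2]$. On finished points set
$$\hat L(a,b)=\sum_\xi p_b(\xi)\,\psi(z_\xi(a,b)),$$
and set $\hat L=0$ elsewhere. Then $0\le\hat L\le2$.

For a fixed cell and label, both the test (S-7) and each $z_\xi$ depend on $a$ alone. Thus $\hat L$ is a sum of nonnegative products, one for each cell, label and codeword. The unfinished points of a cell form at most one block per label, together with one block of rejected columns. These are the pending blocks. Both counts are $\exp(O(d^{2/3}\Lambda))$.

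*Step 4: Verification.* A regular pending point violates (S-7), so $X<10\omega$ there. The integral of $X$ over the pending blocks is therefore at most
$$(10\bar\omega+2\cdot8\eta)|\mathcal B|\le(m/4+\theta/8)|\mathcal B|\le m|\mathcal B|/2.$$
This is the first claim.

At a regular finished point, (S-7) gives $X\ge8\omega$. So every value $z=z_\xi$ with positive weight satisfies $|z-L|\le(L+\theta)/8$. In particular $-\theta/4\le z\le2$, so $|\psi(z)-z|\le\theta/2$. Furthermore:

- If $L\ge7\theta/8$, then $z\ge41\theta/64$, so $\psi(z)=z$.
- If $L\le\theta/8$, then $z\le17\theta/64$, so $\psi(z)=0$.

Together with (S-6), these facts give (2) at every regular finished point. This is the second claim. ∎

## S-5. Proofs of Theorems 1 and 2 and Corollary 1

**Lemma S-1.** Let $L\in[-\theta/8,9/8]^{F\times N}$ have rank at most $d$. There are $W,H\ge0$ with $K\le\log_2(2N)\exp(Cd^{2/3}\Lambda^2)$ such that $\hat L=WH\le2$, and (2) fails for at most $\epsilon F$ entries of each column.

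*Proof.* Apply Lemma 4 to all pending blocks for $T$ rounds, and add the resulting functions. The finished sets are disjoint, so the sum takes values in $[0,2]$. Since $T=O(\Lambda)$, it has $\exp(O(d^{2/3}\Lambda^2))$ product terms.

The final pending blocks carry mass at most $2\cdot2^{-T}\le\epsilon\theta/4$. As $X\ge\theta/2$, their area is at most $\epsilon/2$. The exceptions in the finished sets have total area at most $8\eta T\le\epsilon/2$. So (2) fails on an area of at most $\epsilon$.

Evaluate the factors at independent uniform points, one in each row interval and each column interval. With probability at least $1/2$, at most $2\epsilon FN$ entries of the resulting matrix violate (2). Then at least half of the columns have at most $4\epsilon F$ violations.

Keep the codes of those columns, set the other codes to zero, and repeat on the other columns with new parts. At most $\log_2(2N)$ repetitions are needed. Replacing $\epsilon$ by $\epsilon/4$ proves the lemma. ∎

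*Proof of Theorem 1.* We may assume $\dim U=d\ge1$. Take a basis matrix of $U$, choose $d$ rows with maximal absolute determinant, and change the basis so that these rows form the identity. By Cramer's rule, the new basis matrix $G$ has entries in $[-1,1]$. Every $v\in U\cap[0,1]^F$ equals $Gz$ for some $z\in[0,1]^d$.

Let $q=\lceil8d/\theta\rceil$. Let the columns of $L$ be those vectors $Gz'$, with $z'\in\{0,1/q,\ldots,1\}^d$, that lie in $[-\theta/8,9/8]^F$. Apply Lemma S-1 with $\epsilon/(d+1)$ in place of $\epsilon$. Since $N\le(q+1)^d$, the number of parts is $\exp(O(d^{2/3}\Lambda^2))$.

Given $v=Gz$, Carathéodory's theorem writes $z$ as a convex combination of at most $d+1$ vertices of its grid cube. Their images $u^{(j)}$ satisfy
$$\|u^{(j)}-v\|_\infty\le d/q\le\theta/8,$$
so they are columns of $L$. Let $h$ be the same convex combination of their codes. Then $0\le Wh\le2$.

Outside a set of at most $\epsilon F$ coordinates, (2) holds for all the $u^{(j)}$. At such a coordinate $i$:

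- If $v_i\ge\theta$, then all $u_i^{(j)}\ge7\theta/8$, so $(Wh)_i=v_i$.
- If $v_i=0$, then all $u_i^{(j)}\le\theta/8$, so $(Wh)_i=0$.
- In every case, $|(Wh)_i-v_i|\le\theta/2$.

Assign $v-Wh$ to $r$ on the exceptional set and to $e$ elsewhere. ∎

*Proof of Corollary 1.* The span grows at most $d$ times. Each time, Theorem 1 supplies parts that serve the entire current span, and the factor $d$ is absorbed in the constant $C$. The algorithm stores only a basis, the dictionary and the codes of the current grid. ∎

*Proof of Theorem 2.* For $L=V$, property (2) says that $\hat L=V$. Apply Lemma S-1 with $\epsilon/2$. At least half of the rows then have at most $\epsilon N$ errors. Keep those rows of $W$, set the others to zero, and repeat on the remaining rows with new parts. There are at most $\log_2(2F)$ repetitions. Each column receives at most $\frac\epsilon2(F+F/2+\cdots)\le\epsilon F$ errors.

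For the running time, each block is described by $O(F+N)$ numbers. Each run of Algorithm 1 uses $\exp(O(d^{2/3}\Lambda^2))$ blocks and codewords. The procedure of Section S-1 takes $O(k^3/\theta^2)$ iterations. Each random choice that must be fixed succeeds with probability at least $1/2$, and success can be checked directly. ∎

## S-6. Proof of Theorem 3

### A. Proof of Part (a)

We use [5, Theorem 1.1]. For $n\le N_0$, it gives a symmetric convex body $B\subset\mathbb R^n$ whose Banach–Mazur distance from every $n$-dimensional projection of a section of an $N_0$-dimensional simplex is at least
$$c\sqrt{\frac n{\ln(2N_0\ln(2N_0)/n)}}.$$
Take $n=d-1$ and $N_0=\lceil e^{c'n}\rceil$, with $c'$ so small that this quantity exceeds $6$ for large $n$.

Choose a polytope $P=\{x:\langle z_i,x\rangle\le1,\ i\le F\}$ with $B\subseteq P\subseteq2B$, where the $z_i$ come in opposite pairs. Put
$$v(x)_i=\tfrac14\big(3-\langle z_i,x\rangle\big).$$
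This affine map is injective, and its image spans a subspace $U$ of dimension $d$. It sends $P$ into $[1/2,1]^F$.

If $W$ represents these vectors with $\epsilon=0$, then $Q=\{x:v(x)\in W\mathbb R_+^K\}$ contains $P$. Since $W\ge0$, we also have $Q\subseteq3P$. Hence $B\subseteq Q\subseteq6B$.

Every $v(x)$ has coordinate sum $3F/4$. Discard the zero columns of $W$ and scale the others to this sum. Then $v(x)=Wh$ with $h\ge0$ forces $h$ into the standard simplex. So $Q$ is an affine image of a section of a simplex of dimension less than $K$. The choice of $B$ implies $K>N_0$. ∎

### B. Two Lemmas

Put $I=[0.7,1]$ and $\beta=0.3/\sqrt{2\pi}$. For $x,y\in\mathbb R^n$, write $u=\langle x,y\rangle/\sqrt n$. All densities below are relative to the standard Gaussian measure.

**Lemma S-2.** There is $c_1>0$ such that, for large $n$, independent vectors $x,y$ with densities at most $e^{c_1n}$ satisfy $\Pr[u\in I]\le1.05\beta$.

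*Proof.* Let $q=\lfloor n/1000\rfloor$, and let $y_1,\ldots,y_q$ be independent copies of $y$, also independent of $x$. Let $f_1,\ldots,f_q$ be their Gram–Schmidt orthonormalization. Put $t_i=\langle x,f_i\rangle$ and $s_i=\langle y_i,f_i\rangle/\sqrt n$.

Condition on the $y_i$. The vector $(t_i)$ has density at most $e^{c_1n}$, so the chain rule gives
$$\sum_{i\le q}\mathbb E\,D\big(\operatorname{law}(t_i\mid t_{<i})\,\big\|\,\mathcal N(0,1)\big)\le c_1n.$$
By Pinsker's and Jensen's inequalities, the corresponding total variation distances average to at most $\sqrt{c_1n/(2q)}$.

Now $\langle x,y_i\rangle/\sqrt n$ equals $s_it_i$ plus a function of $t_{<i}$. If $t_i$ were conditionally standard normal, this quantity would lie in $I$ with probability at most $\beta/s_i$.

If $y_i$ were standard Gaussian, $ns_i^2$ would be chi-squared with at least $0.999n$ degrees of freedom. The event $s_i<0.99$ would then have probability at most $e^{-c_0n}$, for an absolute $c_0>0$. Under the actual law, its probability is at most $e^{(c_1-c_0)n}$.

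Each pair $(x,y_i)$ has the law of $(x,y)$. Averaging over $i$ gives
$$\Pr[u\in I]\le\frac\beta{0.99}+e^{(c_1-c_0)n}+\sqrt{\frac{c_1n}{2q}}.$$
A sufficiently small $c_1$ completes the proof. ∎

Divide $\mathbb R$ into $q_0$ intervals of equal Gaussian measure, and let $\chi$ map each interval to its Gaussian conditional mean. Put
$$u'=\frac1{\sqrt n}\sum_i\chi(x_i)\chi(y_i).$$
For independent standard Gaussian $x,y$, we have $\mathbb E(u-u')^2=1-(\mathbb E\chi^2)^2$. Fix the constant $q_0$ so that $\|u-u'\|_2\le1/1600$. We regard $u'$ as a $q_0^n\times q_0^n$ matrix. Its rank is at most $n$, and $|u'|\le C\sqrt n$.

**Lemma S-3.** Let $\phi(t)$ be $(1+t)^2$ or $(1+t)_+$, and let $n$ be large. Every nonnegative factorization with $K\le e^{c_1n/2}$ differs from the matrix $\phi(u')$ by at least $1/400$ in mean absolute value.

*Proof.* View the factorization as a function of independent standard Gaussian $x,y$. Write it as
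$$\hat V=\sum_{j\le K}\pi_jw_j(x)h_j(y),$$
with $\pi_j\ge0$ and probability densities $w_j,h_j$.

Let $S$ be the set where some $w_j$ exceeds $e^{c_1n}-1$, and define $S'$ from the $h_j$ in the same way. By Markov's inequality, both sets have measure $o(1)$. Each $w_j\mathbf 1_{S^c}$ becomes a probability density bounded by $e^{c_1n}$ after adding a constant in $[0,1]$, and the same holds for the $h_j$. Let
$$E=\{x\notin S,\ y\notin S',\ u\in I\}.$$
Lemma S-2, applied to each term, gives
$$\mathbb E[\hat V\mathbf 1_E]\le1.05\beta\,\mathbb E\hat V. \tag{S-8}$$

For a standard normal $g$, the two values of $\mathbb E\phi(g)$ are $2$ and $1.083\ldots$. In both cases
$$\phi(t)e^{-t^2/2}\ge1.1\,\mathbb E\phi(g)\qquad(t\in I).$$
Indeed, the left side is log-concave on $I$, so it suffices to check the two endpoints.

The central limit theorem and the bounded fourth moment of $u$ now give
$$\mathbb E[\phi(u)\mathbf 1_E]\ge(1.1\beta-o(1))\,\mathbb E\phi(u).$$
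Combine this with (S-8) and $\mathbb E\phi(u)\ge1$. For large $n$,
$$\mathbb E|\phi(u)-\hat V|\ge\mathbb E\big[(\phi(u)-\hat V)(\mathbf 1_E-1.05\beta)\big]\ge0.05\beta-o(1)\ge\tfrac1{200}.$$
Finally, $|\phi(u)-\phi(u')|\le|u-u'|(2+|u|+|u'|)$. By the Cauchy–Schwarz inequality, this has mean at most $4\|u-u'\|_2\le1/400$. ∎

### C. Proof of Part (b)

Take $n=\lfloor\sqrt d\rfloor-1$ and $V=(1+u')^2/(Cn)$, with $C$ chosen so that $V\le1$. Its column space $U$ has dimension at most $(n+1)^2\le d$.

Representations of all the columns of $V$ give a factorization with mean absolute error at most $\epsilon M+\theta$. If this is less than $1/(400Cn)$, Lemma S-3 forces $K>e^{c_1n/2}$. ∎

## S-7. Proofs for Section VI

*Proof of Theorem 4.* Use the grid of Section S-5 on $[-1,1]^d$, keeping the vectors that lie in $[-9/8,9/8]^F$. Set $X=L+13/8$, which satisfies (1). Carry out Steps 1–3 of Section S-4 with
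$$k=(d/\theta)^{2/3},\qquad\kappa=\frac{(\theta/d)^{1/3}}{4000},$$
and replace the test (S-7) by $\omega\le\theta/8$. For a fixed label, this test again depends only on the row. The numbers of blocks and products per round are $\exp(O((d/\theta)^{2/3}\Lambda))$.

Since $m\le3$, (S-5) gives $\bar\omega\le49\sqrt5\,\theta/4000\le\theta/32$. The pending fraction of a block is therefore at most $1/4+8\eta\le1/2$. After $T$ rounds, the pending area is at most $\epsilon/2$.

At a regular finished point, every value used is within $\theta/8$ of $L$. Hence the first two statements of (2) hold there, and the third holds whenever $L\ge-\theta/8$.

The sampling, repetition and interpolation steps of Section S-5 now apply. Outside the exceptional coordinates, $u_i\le0$ gives $(Wh)_i=0$, and $u_i\ge\theta$ gives $(Wh)_i=u_i$. If $0<u_i<\theta$, all neighboring grid values are at least $-\theta/8$, so the error is at most $\theta/2$. This proves the upper bound.

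For the lower bound, take $n=d-1$ and $L=(1+u')/(C\sqrt n)$, with entries in $[-1,1]$ and rank at most $d$. Representations of the columns of $L_+$ have mean absolute error at most $2\epsilon+\theta$. If this is less than $1/(400C\sqrt n)$, Lemma S-3 with $\phi(t)=(1+t)_+$ forces $K>e^{c_1n/2}$. ∎

*Proof of Proposition 1.* The $\delta$-net theorem [22] states that a set system of VC dimension $d$ on $F$ points has a set of $O((d/\delta)\ln(d/\delta))$ points meeting every member of size greater than $\delta F$. The sets $\{i:u_i<0\}$, for $u\in U$, have VC dimension at most $d$. Take such a net $S$ with $\delta=\epsilon/d$, and add at most $d$ indices so that $u\mapsto u_S$ is injective on $U$.

The cone $\{u\in U:u_S\ge0\}$ is pointed and contains $U\cap\mathbb R_+^F$. It has at most $|S|^d\le(Cd/\epsilon)^{3d}$ extreme rays. By the choice of $S$, a generator of any such ray has at most $\epsilon F/d$ negative entries.

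Let the columns of $W$ be the positive parts of these generators. Every $v\in U\cap\mathbb R_+^F$ is a nonnegative combination of at most $d$ generators. The same combination of columns of $W$ differs from $v$ in at most $\epsilon F$ coordinates. ∎
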